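# Sharp Asymptotics for Robust Clustering with Tau-Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

K-Tau Centers is a robust clustering procedure proposed by Gonzalez, Yohai and Zamar (2019). They proved that it is strongly consistent in $\mathbb R^p$ when the population centers are unique and no $K$ points carry half of the probability. Their theorem gives neither a rate nor a limit law. Under the same two assumptions on the distribution, and in any separable Hilbert space, we bound the error of the centers in finite samples with adversarial outliers. In $\mathbb R^p$, when the score has nonsingular covariance, we prove a matching lower bound for each individual distribution, and we give necessary and sufficient conditions for $\sqrt n$-consistency and for asymptotic normality. No density, moment or margin condition is needed. We also remove both assumptions from the consistency theorem, apart from an explicit class of distributions for which consistency fails.

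## 1 Introduction

Many clustering methods choose a set $A$ of $K$ centers and assign each observation to the nearest one. K means chooses $A$ to minimize the mean square of the distances
$$D(x,A)=\min_{\mu\in A}\|x-\mu\| .$$
Pollard (1981) proved its strong consistency. Pollard (1982) proved asymptotic normality under conditions that include a continuous density and a positive definite Hessian, and Serinko and Babu (1992) studied a univariate case with a singular Hessian. In Hilbert spaces, Levrard (2015) obtained fast rates for bounded distributions that put sufficiently little mass near the cluster boundaries. Jaffe (2022) proved consistency without uniqueness of the centers.

A single outlier can ruin K means. Cuesta-Albertos, Gordaliza and Matrán (1997) therefore introduced trimmed K means. For that procedure, García-Escudero, Gordaliza and Matrán (1999) proved a central limit theorem, and Brécheteau, Fischer and Levrard (2021) bounded the excess distortion by $O(n^{-1/2})$ under a second moment condition.

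To avoid choosing a trimming level, Gonzalez, Yohai and Zamar (2019), henceforth GYZ, minimize the $\tau$-scale (Yohai and Zamar, 1988) of the distances. To our knowledge, their consistency theorem is the only asymptotic result for this procedure, called K-Tau. The results above do not apply to it, because its loss depends on an implicitly defined scale that changes with the centers.

Here we determine when K-Tau is consistent, how fast it converges, and when it is asymptotically normal. Two observations drive the proofs. First, optimality of the population centers forces a linear bound on the weighted mass near the cluster boundaries, so no such bound has to be assumed. This quantifies the known fact that optimal K means boundaries carry no mass (Graf and Luschgy, 2000). Second, any $\sqrt n$-limit of the centers is the image of a Gaussian vector under the gradient of a convex function. A uniqueness theorem of McCann (1995) then yields a converse to the central limit theorem. The limit theorems cited above give sufficient conditions only.

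Our results concern global minimizers, rather than the output of an iterative algorithm. The constants depend on the distribution and are not explicit.

Section 2 defines the procedure. Sections 3, 4 and 5 treat consistency, rates and asymptotic normality, and Section 6 gives two examples. Appendix I proves the consistency theorem, and Appendix II proves the other results.

## 2 K-Tau Centers

Throughout, $\mathbb H$ is a separable real Hilbert space. For a probability $G$ on $\mathbb H$ we write $Gf=\int f\,dG$.

### 2.1 Scale functionals

We use two loss functions $\rho_1,\rho_2:[0,\infty]\to[0,1]$ with the following properties.

**R1.** $\rho_i$ is continuous, vanishes at $0$, increases strictly on $[0,c_i]$ and equals $1$ on $[c_i,\infty]$, where $c_i<\infty$.

**R2.** $\rho_2(t)/t^2$ is nonincreasing.

**R3.** $r_i(y)=\rho_i(\sqrt y)$ is $C^2$ on $[0,\infty)$, and $r_i'>0$ on $[0,c_i^2)$.

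R2 is the usual condition that makes the $\tau$-scale monotone. R3 is not used in Theorem 1. All three hold for the bisquare loss and for the smooth hard-rejection loss of GYZ, with its coefficients unrounded. Put $\bar c=\max(c_1,c_2)$.

For a Borel function $f:\mathbb H\to[0,\infty)$, the M-scale and its upper version are
$$S(G,f)=\inf\{s>0:G\rho_1(f/s)\le\tfrac12\},\qquad S^+(G,f)=\inf\{s>0:G\rho_1(f/s)<\tfrac12\}.$$
They can differ only if $G(f=0)=1/2$. Let $V(G,f,s)=s^2G\rho_2(f/s)$, with $V(G,f,0)=0$. This function is continuous in $s$ and, by R2, nondecreasing. The squared $\tau$-scale and its upper version are
$$T(G,f)=V(G,f,S(G,f)),\qquad T^+(G,f)=V(G,f,S^+(G,f)).$$

### 2.2 K-Tau clustering

Let $\mathcal K$ be the family of nonempty subsets of $\mathbb H$ with at most $K$ points, with the Hausdorff metric $d_H$. When $f=D(\cdot,A)$ we write $S(G,A)$, $T(G,A)$, and so on. The sets of K-Tau centers of $G$ are the members of
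$$\mathcal M(G)=\operatorname*{argmin}_{A\in\mathcal K}T(G,A).$$
A sequence $A_n$ is *approximately optimal* for $(G_n)$ if $T(G_n,A_n)-\inf_AT(G_n,A)\to0$.

Let $x_1,x_2,\dots$ be independent with law $F$, and let $F_n$ be the empirical distribution of the first $n$. Put $a=\max_{A\in\mathcal K}F(A)$, the total mass of the $K$ heaviest atoms.

## 3 Consistency of K-Tau Centers

GYZ take $\mathbb H=\mathbb R^p$ and assume:

**A1.** $a<1/2$.

**A2.** $\mathcal M(F)$ has a single member $A_0$.

They conclude that the sample centers converge to $A_0$ almost surely. We show that the only obstruction to consistency is a jump of the sample scale from $S$ to $S^+$.

Let $\nu_0=\inf_{B\in\mathcal M(F)}T^+(F,B)$. Call $F$ *critical* if $a=1/2$, $F$ is not uniform on $2K$ points, and $T(F,A)\le\nu_0$ for some $A\notin\mathcal M(F)$.

**Theorem 1.** *Let $F$ be any distribution on $\mathbb H$.*

*(i) $\mathcal M(F)$ is nonempty.*

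*(ii) If $F$ is not critical, then almost surely every approximately optimal sequence for $(F_n)$ satisfies $d_H(A_n,\mathcal M(F))\to0$. If $a\ne1/2$, the same holds for any sequence $G_n$ converging weakly to $F$.*

*(iii) If $F$ is critical, then almost surely this convergence fails for some approximately optimal sequence. If in addition $T(F,A)<\nu_0$ for some $A\notin\mathcal M(F)$, it fails for all of them, including the exact minimizers.*

For $a\ne1/2$, part (ii) also covers stationary ergodic data and samples with $o(n)$ arbitrary outliers.

## 4 Rate of convergence

In Sections 4 and 5 we assume A1 and A2, and $A_n$ is any measurable choice from $\mathcal M(F_n)$.

### 4.1 Upper bound

Put $\mathcal E(A)=T(F,A)-T(F,A_0)$ and
$$\omega(\eta)=\sup\{d_H(A,A_0):\ d_H(A,A_0)\le1,\ \mathcal E(A)\le\eta\,d_H(A,A_0)\}.\tag{1}$$
This function is nondecreasing and tends to $0$ as $\eta\to0$ (Lemma 10).

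**Theorem 2.** *There are $C,\eta_0>0$, depending only on $F,K,\rho_1,\rho_2$, for which the following hold.*

*(i) Let $t\ge1$, $\varepsilon\ge0$ and $\eta=\sqrt{t/n}+\varepsilon\le\eta_0$. Draw $n$ independent observations from $F$, or from any $F'$ within total variation distance $\eta$ of $F$. With probability at least $1-e^{-t}$, after any replacement of at most $\varepsilon n$ observations, every set $\widehat A$ of K-Tau centers of the resulting data satisfies*
$$d_H(\widehat A,A_0)\le\omega(C\eta).$$
*Every member of $\mathcal M(F')$ satisfies the same bound.*

*(ii) Almost surely, $d_H(A_n,A_0)\le\omega\big(C\sqrt{\log\log n/n}\big)$ for all large $n$.*

For instance, if $\mathcal E(A)\ge c\,d_H(A,A_0)^m$ near $A_0$ with $m\ge2$, then $\omega(\eta)=O(\eta^{1/(m-1)})$. For $m=2$ the error is $O(\sqrt{t/n}+\varepsilon)$.

### 4.2 The score

By Lemma 8, $A_0=\{\mu_1,\dots,\mu_K\}$ has exactly $K$ points. Give $\mathbb H^K$ its Hilbert norm $|\cdot|$, and put $A_h=\{\mu_k+h_k:1\le k\le K\}$ for $h\in\mathbb H^K$. Every set close to $A_0$ equals $A_h$ for a unique small $h$, and then
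$$|h|/\sqrt K\le d_H(A_h,A_0)\le|h|.$$

Let $j(x)$ be the smallest index of a center nearest to $x$. Let $e(x)\in\mathbb H^K$ have the block $-2(x-\mu_{j(x)})$ in position $j(x)$ and zeros elsewhere. Put $q(x)=D(x,A_0)^2$, $\sigma_0=S(F,A_0)^2$ and
$$\varphi_1(v,\sigma)=r_1(v/\sigma)-\tfrac12,\qquad\varphi_2(v,\sigma)=\sigma r_2(v/\sigma).$$
Subscripts $v$ and $\sigma$ denote partial derivatives. Functions of $(v,\sigma)$ written without arguments are evaluated at $(q(x),\sigma_0)$. Define
$$b=-F\varphi_{1,\sigma},\qquad\lambda=F\varphi_{2,\sigma}/b,\qquad\ell=\varphi_2+\lambda\varphi_1,\qquad w=\ell_v,$$
$$\alpha=F(\ell_{v\sigma}e),\qquad\beta=F(\varphi_{1,v}e)/b,\qquad\gamma=F\ell_{\sigma\sigma}.$$
Lemma 9 shows that $b>0$ and $\lambda\ge0$. Up to a constant factor, $w$ is the population version of the weight in the estimating equations of GYZ. The *score* is
$$\xi=w\,e+\ell_\sigma\,\beta+b^{-1}\varphi_1\,(\alpha+\gamma\beta).\tag{2}$$
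Its last two terms account for the estimation of $\lambda$ and of the scale. The score is bounded and has mean zero (Lemma 10). Let $\Gamma$ be its covariance.

### 4.3 Lower bound

**Theorem 3.** *Let $\mathbb H=\mathbb R^p$, let $\Gamma$ be nonsingular, and put $\kappa=1/(8\sqrt K)$.*

*(i) For every $B>0$,*
$$\liminf_n\mathbb P\big(d_H(A_n,A_0)>\kappa\,\omega(B/\sqrt n)\big)>0 .$$

*(ii) There is $c>0$ such that, whenever $t\ge1$, $\varepsilon\ge0$ and $\eta=\sqrt{t/n}+\varepsilon$ is small enough, some $F'$ within total variation distance $\eta$ of $F$ has the following property. For every estimator $\widetilde A$, there are $G\in\{F,F'\}$ and a randomized rule replacing at most $\varepsilon n$ of $n$ observations from $G$ such that*
$$\mathbb P\big(d_H(\widetilde A,\mathcal M(G))\ge\tfrac\kappa2\,\omega(c\eta)\big)\ge e^{-t}/4 .$$

Thus $\omega$ gives the rate of K-Tau at each such $F$. Up to constants inside and outside $\omega$, no estimator has a better local dependence on $n$, $t$ and $\varepsilon$.

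## 5 Asymptotic normality

Write $A_n=A_{\hat h_n}$, with the labels chosen to minimize $|\hat h_n|$. Consider the conditions
$$\liminf_{A\to A_0}\mathcal E(A)/d_H(A,A_0)^2>0\tag{3}$$
and
$$\mathcal E(A_h)=\tfrac12\langle Jh,h\rangle+o(|h|^2),\tag{4}$$
where $J$ is bounded and self-adjoint. We call $J$ positive definite if $\langle Jh,h\rangle\ge c|h|^2$ for some $c>0$.

**Theorem 4.** *(i) If (3) holds, then $\sqrt n\,\hat h_n=O_P(1)$. If (4) holds with $J$ positive definite, then*
$$\sqrt n\,\hat h_n=-J^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi(x_i)+o_P(1)\ \Longrightarrow\ \mathcal N(0,J^{-1}\Gamma J^{-1}).$$

*(ii) Let $\mathbb H=\mathbb R^p$ and let $\Gamma$ be nonsingular. If $\sqrt n\,\hat h_n=O_P(1)$, then (3) holds. If $\sqrt n\,\hat h_n$ converges in law to a Gaussian vector, with any mean and covariance, then (4) holds with $J$ positive definite.*

When $F$ has a continuous density, $J$ can be computed. Put
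$$Q_0(h)=F\big(w\|h_{j(x)}\|^2+\tfrac12\ell_{vv}\langle e,h\rangle^2\big)+\langle\alpha,h\rangle\langle\beta,h\rangle+\tfrac\gamma2\langle\beta,h\rangle^2,$$
and let $\Pi_{jk}=\{x:\|x-\mu_j\|=\|x-\mu_k\|=D(x,A_0)\}$ carry its surface measure.

**Corollary 5.** *Let $F$ have a continuous density $\pi$ on $\mathbb R^p$, $p\ge2$. Then $\Gamma$ is nonsingular, and (4) holds with*
$$\tfrac12\langle Jh,h\rangle=Q_0(h)-\sum_{j<k}\int_{\Pi_{jk}}\frac{\big(\langle x-\mu_j,h_j\rangle-\langle x-\mu_k,h_k\rangle\big)^2}{\|\mu_j-\mu_k\|}\,w(x)\pi(x)\,dx .$$
*Hence $\sqrt n$-consistency, asymptotic normality at rate $\sqrt n$, and nonsingularity of $J$ are equivalent.*

## 6 Examples

Take $\mathbb H=\mathbb R$ and $\rho_i=\rho(\cdot/c_i)$, where $\rho$ is the smooth hard-rejection loss, which is quadratic on $[0,2/3]$. With $\tau_0=r_2'(0)$, R2 gives $T(F,A)\le\tau_0FD(\cdot,A)^2$. Equality holds if $D(\cdot,A)\le\frac23c_2S(F,A)$ a.s. The same is true of $T^+$ and $S^+$.

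**Example 1: uniqueness does not imply consistency.** Let $K=1$, $c_2\ge2c_1$ and $F=\frac12\delta_0+\frac12\mathcal U[1,\frac43]$. The only minimizer is $\{0\}$, and $S^+(F,\{0\})=1/c_1$. Hence
$$\nu_0=\tau_0\,\mathbb Ex^2>\tau_0\operatorname{Var}x\ge T(F,\{\mathbb Ex\}).$$
By Theorem 1(iii), the sample center almost surely fails to converge to $0$.

**Example 2: A1 and A2 imply no polynomial rate.** Let $K=2$, $\psi(u)=\exp(-1/|u-\frac12|)$ and
$$\Lambda(u)=\min\big\{3u,\ 3(1-u),\ (1-\epsilon\psi(u))\sqrt{u(1-u)}\big\},\qquad0\le u\le1 .$$
For small $\epsilon>0$, the third function is strictly concave on $[0.05,0.95]$ and attains the minimum only inside that interval. So $\Lambda$ is concave. Let $F$ be the law of $x=-\Lambda'(U)$, with $U$ uniform on $[0,1]$. It is centered and supported in $[-3,3]$. Its only atoms are $\pm3$, each of mass at most $1/10$, so A1 holds.

The number $s_*=\inf_Ac_1S(F,A)$ does not depend on $c_1,c_2$. It is positive because $S^2\ge T$ and $T$ attains a positive minimum. Take $c_2/c_1\ge9/s_*$. Then $T(F,A)=\tau_0FD(\cdot,A)^2$ for $A\subset[-3,3]$, and projecting centers onto this interval does not increase $T$.

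Two centers split the population into $\{U\le u\}$ and $\{U>u\}$. These groups have means $-\Lambda(u)/u$ and $\Lambda(u)/(1-u)$, and the within-group variance is $\mathbb Ex^2-\Lambda(u)^2/(u(1-u))$. So A2 holds with $A_0=\{-1,1\}$.

For $u$ near $1/2$, the pair of means is at distance of order $|u-\frac12|$ from $A_0$, and its excess $\mathcal E$ is at most $2\tau_0\epsilon\psi(u)$. Therefore $\omega(\eta)\ge c/\log(1/\eta)$. Here $\xi=\tau_0e$, so $\Gamma$ is diagonal and nonsingular. By Theorem 3, the error exceeds a multiple of $1/\log n$ with probability bounded away from zero.

## Appendix I: Consistency

We deduce consistency from continuity in the distribution, as Jaffe (2022) does for K means. Put $\nu=\inf_{A\in\mathcal K}T^+(F,A)$.

### Lemmas

**Lemma 6.** *(a) If $F(f=0)<1/2$, then $S(F,f)=S^+(F,f)>0$ and $T(F,f)>0$. If $F(f=0)>1/2$, both scales vanish. If $F(f=0)=1/2$, then $S(F,f)=0$, and $c_1S^+(F,f)$ is the essential infimum of $f$ on $\{f>0\}$.*

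*(b) Suppose the law of $f_n$ under $G_n$ converges weakly to the law of $f$ under $F$, and put $s_n=S(G_n,f_n)$. Then*
$$S(F,f)\le\liminf s_n\le\limsup s_n\le S^+(F,f),\qquad T(G_n,f_n)-V(F,f,s_n)\to0 .$$

**Proof.** The function $m(s)=F\rho_1(f/s)$ is continuous and nonincreasing, with limits $F(f>0)$ at $0$ and $0$ at infinity. If $m(s)=m(s')=1/2$ with $s<s'$, then $\rho_1(f/s)=\rho_1(f/s')$ a.s. So a.s. $f=0$ or $f\ge c_1s'$, and $F(f>0)=1/2$. When $F(f>0)=1/2$, we have $m(s)=1/2$ exactly when $f\ge c_1s$ a.s. on $\{f>0\}$. These facts give (a).

For each $s>0$ we have $G_n\rho_i(f_n/s)\to F\rho_i(f/s)$. The case $i=1$ gives the bounds on $s_n$. By monotonicity in $s$, the convergence is locally uniform on $(0,\infty)$. Since $V\le s^2$, it follows that $V(G_n,f_n,\cdot)\to V(F,f,\cdot)$ uniformly on bounded intervals. ∎

**Lemma 7.** *Let $F(f=0)<1/2$ and $s=S(F,f)$. Suppose $\tilde f\wedge\bar cs\le f\wedge\bar cs$ a.s., with strict inequality on a set $E$ of positive probability. Then $T^+(F,\tilde f)<T(F,f)$.*

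**Proof.** We have $\rho_i(\tilde f/s)\le\rho_i(f/s)$ a.s., strictly on $E\cap\{\tilde f<c_is\}$. Let $s'=S^+(F,\tilde f)$. If $F\rho_1(\tilde f/s)<1/2$, then $s'<s$. Otherwise $\rho_1(\tilde f/s)=\rho_1(f/s)$ a.s., so $F(\tilde f=0)<1/2$, and $s'=s$ by Lemma 6(a). Hence
$$V(F,\tilde f,s')\le V(F,\tilde f,s)\le V(F,f,s).$$
The second inequality is strict unless $c_2s\le\tilde f<c_1s$ a.s. on $E$. In that case $s'<s$. The first inequality is then strict, because on $E$ its two integrands are $s'^2$ and $s^2$. ∎

**Lemma 8.** *Let $G_n\to F$ weakly, and suppose $\limsup T(G_n,A_n)\le t\le\nu$. Every subsequence has a further subsequence along which one of the following holds.*

*(a) Some $B\in\mathcal K$ with $F(B)\ge1/2$ satisfies $\max_{\mu\in B}D(\mu,A_n)\to0$.*

*(b) $A_n\to A$, where $A$ has exactly $K$ points, $F(A)<1/2$ and $T(G_n,A_n)\to T(F,A)$. Moreover each $\mu\in A$ is, with positive probability, the only nearest center and at distance less than $\bar cS(F,A)$.*

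*Consequently $\mathcal L_t=\{A:T(F,A)\le t\}$ is nonempty and $d_H(A_n,\mathcal L_t)\to0$.*

**Proof.** Let $s_n=S(G_n,A_n)$ and $t_1=\rho_1^{-1}(1/4)$. If $s_n>0$, the scale equation gives $G_n(D(\cdot,A_n)\ge t_1s_n)\ge1/4$. So $T(G_n,A_n)\ge s_n^2\rho_2(t_1)/4$, and $s_n$ is bounded.

List $A_n$ as $\mu_{n1},\dots,\mu_{nK}$, with repetitions if necessary. Pass to a subsequence and choose an index set $I$ as follows. For $k\notin I$, $\|\mu_{nk}\|\to\infty$. For $k\in I$, $\mu_{nk}$ converges weakly to some $\mu_k$, and $\|\mu_{nk}-\mu_k\|\to\zeta_k$. Expanding squares gives
$$D(x,A_n)\to f(x)=\min_{k\in I}\big(\|x-\mu_k\|^2+\zeta_k^2\big)^{1/2},$$
where $\min\emptyset=\infty$. The functions $D(\cdot,A_n)$ are 1-Lipschitz. By the extended continuous mapping theorem, their laws under $G_n$ converge on $[0,\infty]$ to the law of $f$ under $F$. For $s'>\sup s_n$ we get $F\rho_1(f/s')\le1/2$, so $I$ is nonempty.

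If $F(f=0)\ge1/2$, then (a) holds with $B=\{\mu_k:k\in I,\ \zeta_k=0\}$.

Otherwise put $s=S(F,f)$ and $A=\{\mu_k:k\in I\}$. Lemma 6 gives $T(G_n,A_n)\to T(F,f)\le\nu$. Define $f_k$ like $f$, with the minimum over $I\setminus\{k\}$.

Suppose $f_k\wedge\bar cs=f\wedge\bar cs$ a.s. for some $k\le K$. Choose $z$ in the support of $F$ with $f(z)>0$, and put $B=\{\mu_l:l\in I\setminus\{k\}\}\cup\{z\}$. Lemma 7 applies to $\tilde f=D(\cdot,B)$, with $E$ a small ball around $z$. It gives $T^+(F,B)<\nu$, which is impossible.

So for each $k\le K$, the set $E_k=\{f<f_k\wedge\bar cs\}$ has positive probability, and in particular $k\in I$. If $\zeta_k>0$, Lemma 7 applies to $\tilde f=D(\cdot,A)$ and $E_k$, with the same contradiction. Hence all $\zeta_k$ vanish. The $\mu_k$ are distinct because each $E_k$ is nonempty. This proves (b).

In case (b), $A\in\mathcal L_t$. In case (a), moving some points of $A_n$ by $o(1)$ produces a set that contains $B$, and such a set has $T(F,\cdot)=0$. The last assertion follows. ∎

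### Proof of Theorem 1

**(i)** Apply Lemma 8 to a minimizing sequence, with $G_n=F$ and $t=\inf T(F,\cdot)$. Write $\mathcal M=\mathcal M(F)$ from now on.

**(ii)** Almost surely $F_n\to F$ weakly. If $G_n\to F$ weakly, Lemma 6(b) gives $\limsup T(G_n,A)\le T^+(F,A)$ for each $A$. So Lemma 8 applies with $t=\nu$ to every approximately optimal sequence.

If $a<1/2$, then $T^+=T$. If $a>1/2$, then $\nu=0$. In both cases $\mathcal L_\nu=\mathcal M$. The same equality holds if $T(F,A)>\nu_0$ for all $A\notin\mathcal M$, since $\nu\le\nu_0$. Finally, if $F$ is uniform on $2K$ points, the $K$ most frequent ones carry at least half of the sample. Then $\min T(F_n,\cdot)=0$, and we use Lemma 8 with $t=0$.

**(iii)** Here $\mathcal M=\{B:F(B)=1/2\}$ and $\nu_0>0$.

Each $B\in\mathcal M$ consists of $K$ atoms. Otherwise, keep its atoms and add a point of the support of the restriction of $F$ to their complement. By Lemma 6(a), this gives a member of $\mathcal M$ with $S^+=0$, contradicting $\nu_0>0$.

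Let $p_*$ be the mass of the $K$-th heaviest atom. Let $B_1$ and $B_2$ be the finite sets of atoms of mass $>p_*$ and $\ge p_*$. Every $B\in\mathcal M$ satisfies $B_1\subset B\subset B_2$, so $\mathcal M$ is finite. Since $F$ is not uniform on $2K$ points, either $B_1\ne\emptyset$ or $F(B_2)<1$. Accordingly, $-1_{B_1}$ or $-1_{B_2}$ has strictly negative covariance with $1_B$ for every $B\in\mathcal M$.

This vector of covariances lies in the range of the covariance matrix of $(1_B)_{B\in\mathcal M}$. Hence the Gaussian limit of $\big(\sqrt n(F_n(B)-\frac12)\big)_{B\in\mathcal M}$ charges the open negative orthant. The events
$$\Omega_n=\{F_n(B)<\tfrac12\text{ for all }B\in\mathcal M\}$$
therefore satisfy $\liminf\mathbb P(\Omega_n)>0$. By the Hewitt–Savage zero-one law, infinitely many of them occur almost surely.

Restrict attention to those $n$, and apply Lemma 8 to an approximately optimal sequence. In case (a), $B$ has $K$ points, so $A_n\to B$. More than half of the sample lies outside $B$, and so at distance at least $c_1S^+(F,B)-o(1)$ from $A_n$. With Lemma 6(b), this gives $S(F_n,A_n)\to S^+(F,B)$.

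In both cases, then, $A_n$ converges along a subsequence to a set $A$ with $T(F_n,A_n)\to T^+(F,A)$. This limit is at most $\nu$, so it equals $\nu$. In particular, $\min T(F_n,\cdot)\to\nu$ along the times at which $\Omega_n$ occurs.

If some set outside $\mathcal M$ has $T<\nu_0$, then $\nu<\nu_0$. So $A\notin\mathcal M$, and the sequence does not approach $\mathcal M$. Otherwise $\nu=\nu_0=T(F,A^*)$ for some $A^*\notin\mathcal M$, and $T(F_n,A^*)\to\nu$. Choose $A^*$ when $\Omega_n$ occurs and an exact minimizer when it does not. This sequence is approximately optimal and does not approach $\mathcal M$. ∎

## Appendix II: Rates and limit laws

### Notation

Assume A1 and A2. Constants $C$ depend only on $F,K,\rho_1,\rho_2$ and may change from line to line. Put $j=j(x)$, $q_h=D(\cdot,A_h)^2$ and
$$z_k=-2\langle x-\mu_k,h_k\rangle+\|h_k\|^2,\qquad g_k=\|x-\mu_k\|^2-q,\qquad g=\min_{k\ne j}g_k,$$
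with $g=\infty$ if $K=1$. Then
$$q_h-q=\langle e,h\rangle+\|h_j\|^2-\Delta_h,\qquad\Delta_h=\max_k(z_j-z_k-g_k)\ge0.\tag{5}$$
Thus $\Delta_h$ is the gain from reassigning $x$ after the centers move.

For $\theta=(h,u)\in\mathbb H^K\times\mathbb R$ and a function $\chi(v,\sigma)$, write $\chi[\theta]=\chi(q_h,\sigma_0+u)$. Fix a small $\delta_0<\sigma_0/2$ and consider only $|\theta|\le\delta_0$. For $|\sigma-\sigma_0|\le\delta_0$, the $\varphi_i$ and their first two derivatives are bounded and uniformly continuous.

Outside a fixed ball $\mathbb B$ we have $q_h>2\sigma_0\bar c^2$. There the $\varphi_i$ are constant in $v$ and affine in $\sigma$, so all Taylor remainders below vanish. On $\mathbb B$,
$$|q_h-q|\le C|h|,\qquad|\Delta_h-\Delta_{h'}|\le C|h-h'|\,1\{g\le C\delta\}\quad\text{if }|h|,|h'|\le\delta,\tag{6}$$
and $\Delta_0=0$. Define
$$R_i(x,\theta)=\varphi_i[\theta]-\varphi_i-\varphi_{i,v}\langle e,h\rangle-\varphi_{i,\sigma}u,$$
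$$N_\delta(G)=\sum_{i=1}^2\sup_{0<|\theta|\le\delta}\frac{|(G-F)R_i(\cdot,\theta)|}{|\theta|},$$
$$N(G)=N_{\delta_0}(G)+\sum_{i=1}^2\Big(|(G-F)\varphi_i|+|(G-F)(\varphi_{i,v}e)|+|(G-F)\varphi_{i,\sigma}|\Big).$$
The suprema are measurable, by continuity and separability. The quantity $N(G)$ is a seminorm of $G-F$ built from uniformly bounded functions. It is therefore $C$-Lipschitz in total variation.

### Lemmas

**Lemma 9.** *(a) $b>0$, $\lambda\ge0$, and $0\le\varphi_{i,v}\le Cw$ holds $F$-a.s.*

*(b) Suppose $N(G)\le\eta$ and $\varrho=|h|+\eta$ is small. Then $u_G=S(G,A_h)^2-\sigma_0$ satisfies*
$$|u_G|\le C\varrho,\qquad G\varphi_1[h,u_G]=0,\qquad T(G,A_h)=G\ell[h,u_G].$$

**Proof.** (a) Let $y=q/\sigma_0$, so that $b=F(yr_1'(y))/\sigma_0$. If $b=0$, then $r_1(y)=1\{y>0\}$ a.s. This gives $F(A_0)=1/2$, against A1.

By R2, $\varphi_{2,\sigma}=r_2(y)-yr_2'(y)\ge0$, so $\lambda\ge0$. The bound on $\varphi_{i,v}$ is clear if $\lambda>0$. If $\lambda=0$, then $r_2(y)=yr_2'(y)$ a.s. This forces $y<c_2^2$, and R2 then gives $w=r_2'(y)\ge c_2^{-2}$ a.s.

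(b) Near $\theta=0$, the $u$-derivative of $F\varphi_1[\theta]$ is $-b+O(|\theta|)$. Also $|F\varphi_1[h,0]|\le C|h|$ and $|(G-F)\varphi_1[\theta]|\le C\eta$. So for $\varrho>0$ and $C$ large, the continuous nonincreasing function $u\mapsto G\varphi_1[h,u]$ is positive at $-C\varrho$ and negative at $C\varrho$. The first two claims follow. The third follows from $T(G,A_h)=G\varphi_2[h,u_G]$. ∎

The next lemma contains the bound on the mass near the cluster boundaries.

**Lemma 10.** *(a) $F(we)=0$, $F\xi=0$, and $F(w1\{g\le\delta\})\le C\delta$ for all $\delta>0$.*

*(b) $u_F=\langle\beta,h\rangle+o(|h|)$ and $F\ell_\sigma[\theta]=\langle\alpha,h\rangle+\gamma u+o(|\theta|)$.*

*(c) $\mathcal E(A_h)=Q_0(h)-F(w\Delta_h)+o(|h|^2)$. In particular, $\mathcal E(A_h)\le C|h|^2$ for small $h$.*

*(d) $\omega(\eta)\ge\eta/C$ for small $\eta$, and $\omega(\eta)\to0$ as $\eta\to0$.*

**Proof.** (a) The choice of $\lambda$ gives $F\ell_\sigma=0$, so $F\ell_\sigma[\theta]=O(|\theta|)$. By Lemma 9(b) with $G=F$, we get $T(F,A_h)=F\ell[h,0]+O(|h|^2)$. Taylor's formula and (5) yield
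$$0\le\mathcal E(A_h)=\langle F(we),h\rangle-F(w\Delta_h)+O(|h|^2).$$
Since $w\Delta_h\ge0$, the linear term must vanish. Hence $F(we)=0$, $F\xi=0$ and $F(w\Delta_h)\le C|h|^2$.

Fix $l\ne k$ and a small $\delta$, and translate every center by $\delta(\mu_l-\mu_k)/\|\mu_l-\mu_k\|^2$. Then $z_l-z_k=2\delta$, so $\Delta_h\ge\delta$ on $\{j=l,\ g_k\le\delta\}$. Therefore
$$\delta\,F(w1\{j=l,\ g_k\le\delta\})\le C\delta^2 .$$
Now sum over $l\ne k$. For $\delta$ bounded away from zero the claim is trivial.

(b) By (a), $w=0$ a.s. on $\{g=0\}$. By Lemma 9(a) and R3, $q\ge\bar c^2\sigma_0$ a.s. on that set. So $\varphi_{1,v}$, $\ell_{v\sigma}$ and $\ell_{vv}$ vanish a.s. there.

For $\chi=\varphi_1$ or $\chi=\ell_\sigma$, (6) and dominated convergence give $F(|\chi_v|\Delta_h)=o(|h|)$. Both functions have mean zero, so
$$F\chi[\theta]=\langle F(\chi_ve),h\rangle+uF\chi_\sigma+o(|\theta|).$$
The case $\chi=\ell_\sigma$ is the second claim. The case $\chi=\varphi_1$, $u=u_F$ gives the first.

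(c) In the same way, $F\big(\ell_{vv}(q_h-q)^2\big)=F\big(\ell_{vv}\langle e,h\rangle^2\big)+o(|h|^2)$. Hence
$$F\ell[h,0]-F\ell=F\big(w\|h_j\|^2+\tfrac12\ell_{vv}\langle e,h\rangle^2\big)-F(w\Delta_h)+o(|h|^2).$$
Add $\int_0^{u_F}F\ell_\sigma[h,u]\,du$, evaluated by (b).

(d) By (c), for $C$ large and $\eta$ small, the sets at distance $\eta/C$ from $A_0$ are admissible in (1). Admissible sets have $\mathcal E\le\eta$, so Theorem 1(ii) with $G_n=F$ gives $\omega(\eta)\to0$. ∎

We next avoid covering numbers by a Gaussian comparison, as Levrard (2015) does for K means. We use the Sudakov–Fernique inequality: if two centered separable Gaussian processes satisfy $\mathbb E(X_\theta-X_{\theta'})^2\le\mathbb E(Y_\theta-Y_{\theta'})^2$ for all $\theta,\theta'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**Lemma 11.** *For $\delta\le\delta_0$, $\mathbb EN_\delta(F_n)\le C\sqrt{\delta/n}$. Also $\mathbb EN(F_n)\le C/\sqrt n$.*

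**Proof.** Let $|\theta|,|\theta'|\le\delta$. By (5),
$$R_i=\big\{\varphi_i[\theta]-\varphi_i-\varphi_{i,v}\,(q_h-q)-\varphi_{i,\sigma}u\big\}+\varphi_{i,v}\|h_j\|^2-\varphi_{i,v}\Delta_h .$$
On $\mathbb B$, the term in braces is a $C\delta$-Lipschitz function of $(q_h,u)$. Both $q_h$ and $\Delta_h$ are $C$-Lipschitz functions of
$$y(x,\theta)=\big((\langle x-\mu_k,h_k\rangle)_k,\ (\|h_k\|)_k,\ u\big)\in\mathbb R^{2K+1},$$
and $\Delta_h=0$ unless $g\le C\delta$. By Lemma 9(a), for $F$-almost every $x$,
$$|R_i(x,\theta)-R_i(x,\theta')|\le L(x)\,|y(x,\theta)-y(x,\theta')|,\qquad L=C\big(\delta+w1\{g\le C\delta\}\big)1_{\mathbb B}.\tag{7}$$
Lemma 10(a) gives $FL\le C\delta$ and $FL^2\le C\delta$.

Symmetrize with independent standard normal multipliers $\epsilon_m$. The resulting process is symmetric and vanishes at $\theta=0$, so
$$\mathbb E\sup_{|\theta|\le\delta}|(F_n-F)R_i|\le\frac Cn\,\mathbb E\sup_{|\theta|\le\delta}\sum_{m=1}^n\epsilon_mR_i(x_m,\theta).$$
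Given the sample, use (7) to compare this process with $Y_\theta=\sum_mL(x_m)\langle Z_m,y(x_m,\theta)\rangle$, where the $Z_m$ are independent standard normal vectors. We have
$$\sup_\theta Y_\theta\le\delta\sum_{k\le K}\Big\|\sum_mL(x_m)Z_{mk}(x_m-\mu_k)\Big\|+\delta\sum_{k>K}\Big|\sum_mL(x_m)Z_{mk}\Big| .$$
Since $L$ vanishes outside $\mathbb B$, the right side has expectation at most $C\delta(nFL^2)^{1/2}$. Thus
$$\mathbb E\sup_{|\theta|\le\delta}|(F_n-F)R_i|\le C\delta^{3/2}/\sqrt n.$$
Summing over the shells $2^{-k-1}\delta<|\theta|\le2^{-k}\delta$ proves the first claim. The other terms of $N(F_n)$ are norms of averages of bounded, centered, independent vectors in a Hilbert space, which gives the second. ∎

**Lemma 12.** *Suppose $N(G)\le\eta$, and put $\varrho=|h|+\eta$. There is a number $k(G)$, not depending on $h$, such that uniformly as $\varrho\to0$,*
$$T(G,A_h)=T(F,A_h)+k(G)+\langle G\xi,h\rangle+O\big(\varrho N_{C\varrho}(G)\big)+\eta\,o(\varrho).\tag{8}$$
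*If $G=F_n$, $\delta_n\to0$ and $\liminf\sqrt n\,\delta_n>0$, the error in (8) is $o_P(\delta_n/\sqrt n)$ uniformly over $|h|\le\delta_n$.*

**Proof.** Put $m=G\varphi_1/b=O(\eta)$ and $d=u_G-u_F$. Subtracting the scale equations for $G$ and $F$ gives
$$(b+O(\varrho))\,d=(G-F)\varphi_1[h,u_G]=bm+O(\eta\varrho).$$
So $d=m+O(\eta\varrho)$ and $u_G=\langle\beta,h\rangle+m+o(\varrho)$. By Lemma 9(b),
$$T(G,A_h)-T(F,A_h)=\int_{u_F}^{u_G}F\ell_\sigma[h,u]\,du+(G-F)\ell[h,u_G].$$
By Lemma 10(b), the integral equals
$$m\langle\alpha+\gamma\beta,h\rangle+\gamma m^2/2+\eta\,o(\varrho).$$
Since $F(we)=0$ and $F\ell_\sigma=0$, the other term equals
$$(G-F)\ell+\langle G(we),h\rangle+u_G\,G\ell_\sigma+O\big(\varrho N_{C\varrho}(G)\big),$$
where $G\ell_\sigma=O(\eta)$. Substituting $u_G$ and using (2) gives (8), with $k(G)=(G-F)\ell+m\,G\ell_\sigma+\gamma m^2/2$.

For the last claim take $\eta=M/\sqrt n$. By Lemma 11, $N(F_n)\le\eta$ with probability at least $1-C/M$. For fixed $M$ we have $\varrho=O(\delta_n)$, and so $N_{C\varrho}(F_n)=O_P(\sqrt{\delta_n/n})$. ∎

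### Proof of Theorem 2

Let $d_{BL}$ be the bounded Lipschitz metric, which metrizes weak convergence. We first show that for some $\eta_1>0$,
$$d_{BL}(G,F)\le\eta_1,\quad N(G)\le\eta\le\eta_1,\quad A\in\mathcal M(G)\quad\Longrightarrow\quad d_H(A,A_0)\le\omega(C\eta).\tag{9}$$
By Theorem 1(ii), if $\eta_1$ is small then $A=A_h$ with $|h|$ small enough for Lemma 12. We have $|G\xi|\le C\eta$ and $T(G,A_h)\le T(G,A_0)$. So (8), applied at $h$ and at $0$, gives
$$\mathcal E(A)\le C\eta(|h|+\eta).$$
If $d_H(A,A_0)\ge\eta$, then $\mathcal E(A)\le C\eta\,d_H(A,A_0)$, and (9) follows from (1). Otherwise it follows from Lemma 10(d).

We use McDiarmid's inequality in the following form. If a function $W$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\mathbb Ee^{s(W-\mathbb EW)}\le e^{ns^2c^2/8}$.

**(i)** Both $N$ and $d_{BL}(\cdot,F)$ are $C$-Lipschitz in total variation. By coupling, sampling from $F'$ instead of $F$ changes their expected values at the empirical distribution by at most $C\eta$. Changing one observation changes them by at most $C/n$, so the replacements change them by at most $C\varepsilon$.

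By Lemma 11 and McDiarmid's inequality, with probability at least $1-e^{-t}$, every contaminated empirical distribution $G$ satisfies
$$N(G)\le C\eta,\qquad d_{BL}(G,F)\le\mathbb E\,d_{BL}(F_n,F)+C\eta .$$
The last expectation tends to zero, and $n\ge\eta_0^{-2}$. So (9) applies when $\eta_0$ is small. It also applies to $G=F'$.

**(ii)** The process $nN(F_n)$ is a seminorm of a sum of independent centered terms, so it is a submartingale. Apply Doob's inequality to its exponential, with the bound above and $s=\sqrt{t/m}$. For $t\ge1$ this gives
$$\mathbb P\big(\max_{n\le m}nN(F_n)>C\sqrt{mt}\big)\le e^{-t}.$$
Take $m=2^k$ and $t=2\log k$. By the Borel–Cantelli lemma, almost surely $N(F_n)\le C\sqrt{\log\log n/n}$ for large $n$. Now apply (9). ∎

### Proof of Theorem 3

For small $\eta$, choose $A_{h^*}$ admissible in (1) with $d_H(A_{h^*},A_0)\ge\omega(\eta)/2$. Put $\delta=|h^*|$ and $v=h^*/\delta$. Then $\mathcal E(A_{h^*})\le\eta\delta$. By Lemma 10(d), $\delta\ge\eta/C$, and $\delta\to0$ as $\eta\to0$. Suppose that $G$ satisfies
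$$|G\xi+3\eta v|\le\eta/2,\quad\text{and the error in (8) is at most }\eta\delta/4\text{ for }|h|\le\delta.\tag{10}$$
Then $T(G,A_h)-T(F,A_0)-k(G)$ is at most $-\frac54\eta\delta$ at $h=h^*$. It is at least $-\frac98\eta\delta$ for $|h|\le\delta/4$, because $\mathcal E\ge0$. Hence
$$d_H(A,A_0)>\delta/(4\sqrt K)\ge\kappa\,\omega(\eta)\quad\text{for all }A\in\mathcal M(G).\tag{11}$$

**(i)** Take $G=F_n$ and $\eta=B/\sqrt n$. The first condition in (10) has probability bounded away from zero for large $n$. This follows from the central limit theorem, the nonsingularity of $\Gamma$ and the compactness of the unit sphere. The second condition has probability tending to one, by Lemma 12.

**(ii)** For small $\eta$, define a probability $G_\eta$ by
$$dG_\eta=\big(1-3\eta\langle\xi,\Gamma^{-1}v\rangle\big)\,dF.$$
Then $G_\eta\xi=-3\eta v$ and $N(G_\eta)\le C\eta$. By (7) and the bound on $FL$, we have $N_r(G_\eta)\le C\eta r$ for $r\le\delta_0$. So the error in (8) is $o(\eta\delta)$ for $|h|\le\delta$, and (11) holds for $G_\eta$.

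Put $F'=G_{c\eta}$, with $c$ so small that $|dF'/dF-1|\le\eta/4$. By (11), no set is at distance less than $\kappa\omega(c\eta)/2$ from both $\mathcal M(F)$ and $\mathcal M(F')$.

Suppose $\varepsilon\le\sqrt{t/n}$. The Kullback–Leibler divergence between the two sample laws is at most $n\eta^2/16\le t$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P',P)}$ for every event $E$. It gives the claim with no replacements.

Suppose $\varepsilon>\sqrt{t/n}$. Then the total variation distance is at most $\varepsilon/2$. By Markov's inequality, the two samples can be coupled to differ in at most $\varepsilon n$ places with probability at least $1/2$. On that event, turn the $F'$-sample into the $F$-sample. The estimator then errs for at least one of the two laws, so the two error probabilities sum to at least $1/2$. ∎

### Proof of Theorem 4

Put $Y_n=\sqrt n\,\hat h_n$, $Z_n=-\sqrt n\,F_n\xi$ and $Q_n(y)=n\,\mathcal E(A_{y/\sqrt n})$. The central limit theorem in Hilbert space gives $Z_n\Rightarrow Z\sim\mathcal N(0,\Gamma)$. If $Y_n=O_P(1)$, then Lemma 12 and the optimality of $A_n$ give, for any $Y_n'=O_P(1)$,
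$$Q_n(Y_n)-\langle Z_n,Y_n\rangle\le Q_n(Y_n')-\langle Z_n,Y_n'\rangle+o_P(1).\tag{12}$$

**(i)** Since $\omega(\eta)\to0$, condition (3) implies $\omega(\eta)=O(\eta)$. Theorem 2 then gives $Y_n=O_P(1)$.

If (4) holds with $J$ positive definite, then (3) holds, and $Q_n(y)\to\frac12\langle Jy,y\rangle$ uniformly on bounded sets. With $Y_n'=J^{-1}Z_n$, (12) becomes $\langle J(Y_n-Y_n'),Y_n-Y_n'\rangle\le o_P(1)$. This is the asserted representation.

**(ii)** If $Y_n=O_P(1)$, Theorem 3(i) shows that $\sqrt n\,\omega(1/\sqrt n)$ is bounded. By monotonicity, $\omega(\eta)\le C\eta$ for small $\eta$. If $d=d_H(A,A_0)>0$ is small, then $d>\omega(d/(2C))$. By (1), $\mathcal E(A)>d^2/(2C)$, which is (3).

Now suppose $Y_n\Rightarrow\mathcal N(m,\Sigma)$, so that (3) holds. By (6) and Lemma 10(a), the functions $y\mapsto nF(w\Delta_{y/\sqrt n})$ are uniformly Lipschitz on each ball for large $n$. By Lemma 10(c) and the Arzelà–Ascoli theorem, every subsequence of $Q_n$ has a further subsequence that converges locally uniformly to a continuous function $Q$. Moreover
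$$c|y|^2\le Q(y)\le C|y|^2.$$

Pass to a further subsequence along which $(Z_n,Y_n)\Rightarrow(Z,Y)$. Apply (12) with constant $Y_n'$ ranging over a countable dense set. This shows that $Y$ almost surely attains the supremum in $Q^*(Z)$, where
$$Q^*(z)=\sup_y\{\langle z,y\rangle-Q(y)\}.$$
The function $Q^*$ is convex and satisfies
$$|z|^2/(4C)\le Q^*(z)\le|z|^2/(4c).\tag{13}$$
Every maximizer is a subgradient of $Q^*$ at $z$. Since $Q^*$ is differentiable almost everywhere and $Z$ has a density, $Y=\nabla Q^*(Z)$ a.s.

McCann (1995) proved that if two gradients of convex functions push an absolutely continuous probability on $\mathbb R^d$ to the same law, then they agree almost everywhere for that probability. Put
$$\Theta=\Gamma^{-1/2}(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\Gamma^{-1/2}.$$
This matrix is positive semidefinite, and $\Theta\Gamma\Theta=\Sigma$. So $z\mapsto m+\Theta z$ is also the gradient of a convex function that pushes $\mathcal N(0,\Gamma)$ to $\mathcal N(m,\Sigma)$. It therefore equals $\nabla Q^*$ almost everywhere.

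Since $Q^*$ is locally Lipschitz and vanishes at $0$, we get $Q^*(z)=\langle m,z\rangle+\frac12\langle\Theta z,z\rangle$. By (13), $m=0$ and $\Theta$ is positive definite. For almost every $z$ the supremum is attained at $\Theta z$, so $Q(\Theta z)=\frac12\langle\Theta z,z\rangle$. By continuity,
$$Q(y)=\tfrac12\langle\Theta^{-1}y,y\rangle\quad\text{for all }y.$$

This limit does not depend on the subsequence, so the whole sequence $Q_n$ converges to it locally uniformly. Taking $n=\lfloor|h|^{-2}\rfloor$ and $y=\sqrt n\,h$ gives (4) with $J=\Theta^{-1}$. ∎

### Proof of Corollary 5

Suppose $\langle\xi,v\rangle=0$ a.s. and $v_l\ne0$. By Lemma 8(b), R3 and Lemma 9(a), the set $\{j=l,\ w>0\}$ has positive probability. On this set, (2) turns the equation $\langle\xi,v\rangle=0$ into
$$\langle x-\mu_l,v_l\rangle=\phi(\|x-\mu_l\|)$$
for some Borel function $\phi$. The solutions meet each sphere around $\mu_l$ within a hyperplane. Since $p\ge2$, they form a Lebesgue null set, a contradiction. So $\Gamma$ is nonsingular.

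By Lemma 10(c), it remains to expand $F(w\Delta_h)$. On $\{j=l\}\cap\mathbb B$ we have
$$\Delta_h=\sum_{k\ne l}(z_l-z_k-g_k)_+,$$
except within distance $O(|h|)$ of two distinct bisecting hyperplanes. The exceptional set has volume $O(|h|^2)$ and contributes $O(|h|^3)$.

Take any sequence $h=tv'$ with $t\to0$, $|v'|=1$ and $v'\to v$. For the term $(l,k)$ write
$$x=x'+ty\,\frac{\mu_l-\mu_k}{\|\mu_l-\mu_k\|},$$
with $x'$ on the bisector and $y>0$. Then $g_k=2ty\|\mu_l-\mu_k\|$, so only bounded $y$ contribute. Also
$$(z_l-z_k)/t\to\zeta(x')=2\langle x'-\mu_k,v_k\rangle-2\langle x'-\mu_l,v_l\rangle.$$
For almost every $x'$, the indicator of $\{j(x)=l\}$ converges to that of $\{x'\in\Pi_{lk}\}$. By dominated convergence, this term divided by $t^2$ tends to
$$\int_{\Pi_{lk}}w\pi\int_0^\infty\big(\zeta-2y\|\mu_l-\mu_k\|\big)_+\,dy\,dx'=\int_{\Pi_{lk}}\frac{w\pi\,\zeta_+^2}{4\|\mu_l-\mu_k\|}\,dx'.$$
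The term $(k,l)$ gives the same expression with $\zeta_-$. Adding them yields the formula for $J$. Since $\mathcal E\ge0$, the matrix $J$ is positive semidefinite, and the equivalences follow from Theorem 4. ∎

## References

Brécheteau, C., Fischer, A. and Levrard, C. (2021). Robust Bregman clustering. *Ann. Statist.* 49. arXiv:1812.04356.

Cuesta-Albertos, J. A., Gordaliza, A. and Matrán, C. (1997). Trimmed k-means: an attempt to robustify quantizers. *Ann. Statist.* 25, 553–576.

García-Escudero, L. A., Gordaliza, A. and Matrán, C. (1999). A central limit theorem for multivariate generalized trimmed k-means. *Ann. Statist.* 27, 1061–1079.

Gonzalez, J. D., Yohai, V. J. and Zamar, R. H. (2019). Robust clustering using tau-scales. arXiv:1906.08198.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

Jaffe, A. Q. (2022). Asymptotic theory of geometric and adaptive k-means clustering. arXiv:2202.13423.

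Levrard, C. (2015). Nonasymptotic bounds for vector quantization in Hilbert spaces. *Ann. Statist.* 43, 592–619.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.

Pollard, D. (1981). Strong consistency of k-means clustering. *Ann. Statist.* 9, 135–140.

Pollard, D. (1982). A central limit theorem for k-means clustering. *Ann. Probab.* 10, 919–926.

Serinko, R. J. and Babu, G. J. (1992). Weak limit theorems for univariate k-mean clustering under a nonregular condition. *J. Multivariate Anal.* 41, 273–296.

Yohai, V. J. and Zamar, R. H. (1988). High breakdown-point estimates of regression by means of the minimization of an efficient scale. *J. Amer. Statist. Assoc.* 83, 406–413.
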